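\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\EE{\mathbb E}\def\RR{\mathbb R}\def\KK{\mathbb K}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cF{\mathcal F}
\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cL{\mathcal L}
\def\Var{\mathrm{Var}}\def\eps{\varepsilon}

\begin{document}
\title{Completing a market by information alone, and mean-variance portfolio selection under partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which incomplete markets are complete markets seen under partial information. Consider finitely many assets on a finite horizon, with a separable filtration that is trivial at time zero and prices of infinite variation on every initial interval. First, we show that for each equivalent local martingale measure, after one independent random variable is adjoined, there is a larger filtration, still trivial at time zero, in which the same assets form a complete market with that pricing measure. For continuous prices with a square-integrable martingale density, this can be done without moving the mean-variance frontier. Then we determine exactly which continuous markets, and which real-valued L\'evy martingales, can be completed by information. Finally, when the filtration is generated by the Brownian motion driving the stocks and by independent Brownian factors, we give an explicit scheme that absorbs the factors into an arbitrarily small hidden change of the market price of risk.
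\end{abstract}

\section{Introduction}

The continuous-time form of the problem of Markowitz \cite{Ma}, solved by Zhou and Li \cite{ZL}, is most transparent in a complete market: one finds the best terminal wealth by a projection and then replicates it. An investor who sees only prices needs completeness in the price filtration. Xiong and Zhou \cite{XZ} separated filtering from optimization in a model with general random coefficients, but left open whether the observed market is complete. Xiong, Xu and Zheng \cite{XXZ} proved that it is complete for one stock with constant volatility and an unknown two-valued drift. Work on more general priors, such as \cite{DNP,BM}, also takes the volatility as known.

How much incompleteness can a lack of information produce? We show that, for prices of infinite variation, it can produce all of it. The mechanism is visible with two independent fair signs. Let $\chi$ be tomorrow's price move and $\xi$ the payoff of a claim. A trader who is told the product $\xi\chi$ today learns nothing about $\chi$, so she has no arbitrage. Yet by holding $\xi\chi$ shares she replicates $\xi$. The market is still incomplete, because the message itself is a risk that cannot be hedged. That risk can be hedged in turn with an earlier message and an earlier price move. In continuous time this regress can go on forever and leave no information at time zero.

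There are three main results. First, suppose that the filtration is separable and initially trivial, and that prices have infinite variation on every interval $[0,t]$. After an independent variable is adjoined, \emph{every} equivalent local martingale measure becomes the unique pricing measure of a complete market with the same price process and a larger, initially trivial, filtration (Theorem \ref{main}). Jumps are allowed and no Markov structure is needed. If the variation is infinite on every interval, the two filtrations can be made to agree, up to independent noise, on any finite grid of dates. For continuous prices with a square-integrable martingale density, one of these completions has the original efficient frontier (Theorem \ref{mv}).

Second, we give necessary and sufficient conditions in two classes. A continuous market can be completed exactly when nothing is learned up to the moment prices start to move (Theorem \ref{cont}). For real-valued L\'evy martingales of finite variation the answer is an integral test, which the variance gamma model passes (Theorem \ref{levy}).

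Third, let $d$ stocks be driven by a $d$-dimensional Brownian motion, with coefficients that also depend on independent Brownian factors. The same price process can be written as a model adapted to only $d$ Brownian motions, with the same volatility and a uniformly small change of the market price of risk (Theorem \ref{brown}). In particular, the completeness theorem of \cite{XXZ} fails for general random coefficients, even with one stock, one Brownian motion, positive volatility and an arbitrarily small drift.

Markets are usually completed by adding assets, real \cite{DH} or fictitious \cite{KLSX}. The closest earlier results that we know are the following. Kardaras and Ruf \cite{KR} gave an example in which completeness is lost when the filtration shrinks. Dokuchaev \cite{Do} approximated incomplete diffusion models by complete ones with nearby prices and coefficients, whereas our prices do not change. Insider information given at time zero can also complete a market (see, for example, \cite{GP}), but the replication cost then depends on that information, so the initial risk remains unhedged.

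Our proofs borrow three ideas. Lemma \ref{reveal} is a version of the decomposition of a martingale measure into extreme points \cite{JY,WW}. Hiding a uniform variable by infinitely many additions modulo one is Tsirelson's device \cite{Ts}, studied further in \cite{SY,Yo}. The backward induction along rapidly decreasing times is in the spirit of Vershik \cite{Ve}.

Section 2 collects known facts. Section 3 proves the general completion theorem and applies it to the mean-variance problem. The two exact criteria are in Section 4, and the explicit Brownian scheme is in Section 5.

\section{Preliminaries}

The horizon $T$ is finite, and all $\sigma$-fields contain the null sets. A $\sigma$-field is \emph{separable} if it is generated by one real random variable. Localizing sequences are almost surely equal to $T$ from some index on. A \emph{uniform} variable is uniform on $[0,1)$, which we identify with the circle $\RR/\mathbb Z$. We write $e(x)=\exp(2\pi ix)$. A sequence of independent uniform variables, or a Brownian path, generates the same $\sigma$-field as a single uniform variable. Conversely, a uniform variable can be split into such a sequence.

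The first result is the Jacod--Yor theorem \cite{JY}; see \cite[Chapter XI]{Ja}. Its hypothesis says that the measure is an extreme martingale measure. Integrals are vector stochastic integrals.

\begin{theorem}\label{JY}
Let $\cF$ be a right-continuous filtration with $\cF_0$ trivial, and $M$ an $\RR^d$-valued c\`adl\`ag martingale. Suppose that constants are the only $N\in L^\infty(\cF_T)$ satisfying $\EE[N\,h\cdot(M_v-M_u)]=0$ for all $u\le v$ and all bounded $\cF_u$-measurable $h$. Then every local martingale is a constant plus a stochastic integral with respect to $M$.
\end{theorem}

The second is the transfer theorem \cite[Theorem 6.10]{Ka}.

\begin{theorem}\label{transfer}
Let $\cA$ be separable and $\zeta$ uniform and independent of $\cA$. Let $V$ be a random element of a standard Borel space, possibly defined on an extension of the probability space. Then some $\cA\vee\sigma(\zeta)$-measurable element has the same joint law with $\cA$ as $V$.
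\end{theorem}

We also need Rokhlin's lemma on independent complements.

\begin{lemma}\label{complement}
Let $\cB\subset\cA$, with $\cA$ separable. If some $\cA$-measurable uniform variable is independent of $\cB$, then $\cA=\cB\vee\sigma(V)$ for a uniform $V$ independent of $\cB$.
\end{lemma}
\begin{proof}
Let $X$ generate $\cA$. The given uniform variable is a function of $X$, so the conditional law of $X$ given $\cB$ has no atoms. Let $\Phi$ be its distribution function. Then $V=\Phi(X)$ is uniform and independent of $\cB$, and $X=\Phi^{-1}(V)$ almost surely.
\end{proof}

For a continuous process $S$ adapted to $\cF$, let $\KK(\cF)$ be the closed linear span in $L^2(P)$ of the gains $h\cdot(S_\tau-S_\sigma)$. Here $\sigma\le\tau$ are stopping times, the stopped process $S^\tau$ is bounded, and $h$ is bounded and $\cF_\sigma$-measurable. The last result is due to Delbaen and Schachermayer \cite{DS}.

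\begin{theorem}\label{DS}
Suppose that the continuous process $S$ has an equivalent local martingale measure with density in $L^2(P)$. Then the element of least norm in $\{N\in L^2(P):\EE^PN=1,\ N\perp\KK(\cF)\}$ is the density of an equivalent local martingale measure.
\end{theorem}

\section{Problem formulation and the completion theorem}

\subsection{Model setup}

Let $(\Omega,\cG_T,P)$ carry a right-continuous filtration $\cG$, the investor's information. We assume that $\cG_0$ is trivial and $\cG_T$ is separable. The discounted prices form an adapted c\`adl\`ag process $S$ in $\RR^d$. Fix a measure $Q\sim P$ under which $S$ is a local martingale. Until Section 5, expectations and independence refer to $Q$ unless $P$ is indicated.

\begin{definition}
A {\bf completion with pricing measure $Q$} is a right-continuous filtration $\cF$ on an extension of $(\Omega,\cG_T,Q)$ such that
\begin{enumerate}
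\item[(i)] $\cG_t\subset\cF_t$ for all $t$, and $\cF_0$ is trivial;
\item[(ii)] $S$ is an $\cF$-local martingale;
\item[(iii)] every $\cF$-local martingale is a constant plus a stochastic integral with respect to $S$.
\end{enumerate}
\end{definition}

We extend $P$ by keeping the density $dP/dQ$. By (ii), the better informed trader has no arbitrage with wealth bounded below. By (i) and (iii), she can write each claim $v\in L^1(\cF_T,Q)$ as
\[
v=\EE v+\int_0^T\varphi_t\,dS_t,
\]
with deterministic initial capital and a wealth process that is a $Q$-martingale. A bounded stochastic integral is a martingale under every equivalent local martingale measure \cite{AS}. Taking $v$ to be an indicator therefore shows that $Q$ is the only such measure on $\cF_T$.

It is convenient to replace $S$ by a true martingale. Choose a localizing sequence $0=\tau_0\le\tau_1\le\cdots$ such that each $S^{\tau_k}$ has an integrable supremum. For sufficiently small constants $c_k>0$,
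\begin{equation}\label{M}
M=\sum_{k\ge1}c_k\,(S^{\tau_k}-S^{\tau_{k-1}})
\end{equation}
is a martingale. The sum is finite on almost every path, so $M$ and $S$ have infinite variation on the same intervals. Also $S^{\tau_k}=S_0+\sum_{j\le k}c_j^{-1}(M^{\tau_j}-M^{\tau_{j-1}})$. Hence, in any larger filtration for which $M$ is a martingale, $S$ is a local martingale and has the same stochastic integrals as $M$.

\subsection{Hedging with initial information}

From here through Proposition \ref{core}, $\cG$ denotes any filtration on an interval $[a,b]$ such that $\cG_b$ is separable and $M$ is a c\`adl\`ag $\cG$-martingale. Filtrations are not assumed right-continuous.

\begin{definition}
For a filtration $\cH$, let $\cL(\cH;a,b)$ be the closed linear span in $L^1$ of the variables $h\cdot(M_v-M_u)$, where $a\le u\le v\le b$ and $h$ is bounded and $\cH_u$-measurable. We call $\cH$ {\bf spanned} on $[a,b]$ if $M$ is an $\cH$-martingale there and
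\[
Z-\EE[Z|\cH_a]\in\cL(\cH;a,b)\qquad\text{for all }Z\in L^1(\cH_b).
\]
\end{definition}

When $M$ is an $\cH$-martingale, this is equivalent to density of $L^1(\cH_a)+\cL(\cH;a,b)$ in $L^1(\cH_b)$.

\begin{lemma}\label{basic}
Let $a<c<b$.
\begin{enumerate}
\item[(i)] If $\cH$ is spanned on $[a,b]$, it is spanned on $[c,b]$, and $\cH_{t+}=\cH_t$ for $a\le t<b$.
\item[(ii)] If $\cH$ is spanned on $[a,c]$ and on $[c,b]$, it is spanned on $[a,b]$.
\item[(iii)] If $\cH$ is spanned on $[a,b]$ and $V$ is independent of $\cH_b$, then $\cH\vee\sigma(V)$ is spanned on $[a,b]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The continuous map $Z\mapsto Z-\EE[Z|\cH_c]$ vanishes on $L^1(\cH_a)$ and sends $h\cdot(M_v-M_u)$ to $h\cdot(M_{v\vee c}-M_{u\vee c})$. This gives the first part of (i). Next, $t\mapsto\EE[Z|\cH_t]$ is right-continuous in $L^1$ when $Z\in L^1(\cH_a)$ or $Z=h\cdot(M_v-M_u)$. By density it is so for every $Z\in L^1(\cH_b)$, whence $\cH_{t+}=\cH_t$.

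Part (ii) follows by adding and subtracting $\EE[Z|\cH_c]$. For (iii), the martingale property is preserved, and it suffices to check the definition on products $Zf(V)$ with $f$ bounded, where it is immediate.
\end{proof}

A \emph{signal} is a random element $U$ of a standard Borel space, possibly defined on an extension. We call it \emph{neutral} on $[a,b]$ if $M$ is a martingale for $(\cG_t\vee\sigma(U))_{a\le t\le b}$. This depends only on the joint law of $U$ with $\cG_b$. The next lemma shows that a maximally informative neutral signal leaves only hedgeable risk.

\begin{lemma}\label{reveal}
Let $R$ be neutral on $[a,b]$, and let $\zeta$ be uniform and independent of $\cG_b$. There is a $\cG_b\vee\sigma(\zeta)$-measurable signal $U$ such that $\cG\vee\sigma(U)$ is spanned on $[a,b]$, and one component of $U$ has the same joint law with $\cG_b$ as $R$.
\end{lemma}
\begin{proof}
Let $(Z_j)_{j\ge1}$ list the indicators of a countable algebra generating $\cG_b$, and put
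\[
J(U)=\sum_{j\ge1}2^{-j}\big\|\EE[Z_j|\cG_a\vee\sigma(U)]\big\|_2^2\le1 .
\]
This quantity increases with $\sigma(U)$. Split $\zeta$ into independent uniform variables $\zeta_0,\zeta_1,\dots$. Using $\zeta_0$ in Theorem \ref{transfer}, realize a copy $U_0$ of $R$.

Given $U_{n-1}$, let $s_n$ be the supremum of $J(U_{n-1},V)$ over all signals $V$ for which $(U_{n-1},V)$ is neutral. By Theorem \ref{transfer} there is a $\cG_b\vee\sigma(\zeta_0,\dots,\zeta_n)$-measurable $V_n$ such that $U_n=(U_{n-1},V_n)$ is neutral and $J(U_n)\ge s_n-1/n$. By the monotone class theorem, $U=(U_0,V_1,V_2,\dots)$ is neutral. If $(U,V)$ is also neutral, then $J(U,V)\le s_n\le J(U)+1/n$ for every $n$. Thus
\begin{equation}\label{maximal}
J(U,V)=J(U)\quad\text{whenever $(U,V)$ is neutral.}
\end{equation}

Let $\cH=\cG\vee\sigma(U)$. Suppose that $N\in L^\infty(\cH_b)$, $|N|\le1$, annihilates $L^1(\cH_a)+\cL(\cH;a,b)$. On an extension take $V\in\{-1,1\}$ with $\EE[V|\cH_b]=N$. For bounded $\cH_u$-measurable $h$,
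\[
\EE[Vh\cdot(M_v-M_u)]=\EE[Nh\cdot(M_v-M_u)]=0.
\]
Every function of $V$ is affine, so $(U,V)$ is neutral. Since $\EE[V|\cH_a]=0$, the sign $V$ is fair and independent of $\cH_a$. Therefore
\[
\EE[Z_j|\cH_a\vee\sigma(V)]=\EE[Z_j|\cH_a]+V\,\EE[Z_jN|\cH_a],
\]
and the two terms are orthogonal. By \eqref{maximal}, $\EE[Z_jN|\cH_a]=0$ for all $j$. As $\cH_b=\cG_b\vee\cH_a$, we get $N=0$. The Hahn--Banach theorem shows that $\cH$ is spanned.
\end{proof}

To conceal a signal we need randomness in prices that survives its disclosure. The required property is the following.

\medskip\noindent
{\bf Condition (D).} For each $t\in(a,b]$ there is a signal $R$, neutral on $[a,t]$, with this property: whenever $U$ is neutral on $[a,t]$ and $\sigma(R)\subset\sigma(U)$, the conditional law of the path $(M_u)_{a\le u\le t}$ given $\cG_a\vee\sigma(U)$ is almost surely atomless.

\begin{lemma}\label{variation}
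If $M$ almost surely has infinite variation on $[a,t]$ for every $t\in(a,b]$, then (D) holds with $R$ constant.
\end{lemma}
\begin{proof}
Let $U$ be neutral on $[a,t]$ and $\cH=\cG\vee\sigma(U)$. Sample a path $M'$ from the conditional law of $M$ given $\cH_a$, conditionally independently of $\cH_t$. Then $M$ is a martingale for $\cH\vee\sigma(M')$. Along the $n$-th dyadic partition $(u_k)$ of $[a,t]$, put
\[
I_n=\sum_{i=1}^d\sum_k\operatorname{sgn}(M'^{\,i}_{u_{k+1}}-M'^{\,i}_{u_k})\,(M^i_{u_{k+1}}-M^i_{u_k}).
\]
Burkholder's inequality for martingale transforms \cite{Bu} gives $xQ(|I_n|>x)\le C_d\,\EE|M_t-M_a|$ for all $n$ and $x>0$. On $\{M=M'\}$, however, $I_n\to\infty$. Hence $Q(M=M')=0$, which says that the conditional law has no atoms.
\end{proof}

\subsection{Completeness of the enlarged market}

We build the filtration backward in time. Each step makes finitely many prescribed variables almost unpredictable at an earlier date.

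\begin{lemma}\label{step}
Assume (D). Let $t\in(a,b]$ and $\cA=\cG_t\vee\sigma(\eta)$, with $\eta$ uniform and independent of $\cG_t$. Let $Z_1,\dots,Z_k\in L^2(\cA)$ satisfy $\EE[Z_i|\cG_t]=0$, and let $\delta>0$. There are $s\in(a,(a+t)/2)$ and a filtration $\cF\supset\cG$, spanned on $[s,t]$, such that
\[
\cF_t=\cA,\qquad \cF_s=\cG_s\vee\sigma(\eta'),\qquad \max_i\|\EE[Z_i|\cF_s]\|_2<\delta,
\]
where $\eta'$ is uniform and independent of $\cG_s$.
\end{lemma}
\begin{proof}
Split $\eta$ into independent uniform variables $\eta_1,\eta_2,\dots$. For large $m$, each $Z_i$ is within $\delta/4$ of its conditional expectation given $\cG_t\vee\sigma(\eta_1,\dots,\eta_m)$. Let the uniform variables $\alpha$, $\zeta$ and $\zeta'$ generate $\sigma(\eta_1,\dots,\eta_m)$, $\sigma(\eta_{m+1})$ and $\sigma(\eta_j:j\ge m+2)$, respectively. Fourier expansion in $\alpha$ gives an integer $L$ and complex $c_{i\ell}\in L^2(\cG_t)$ with
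\begin{equation}\label{fourier}
\Big\|Z_i-\sum_{0<|\ell|\le L}c_{i\ell}\,e(\ell\alpha)\Big\|_2<\frac\delta2 .
\end{equation}
The term $\ell=0$ is absent because $\EE[Z_i|\cG_t]=0$.

Apply Lemma \ref{reveal} on $[a,t]$, with $\zeta$ and the signal $R$ from (D). It gives a spanned filtration $\cH=\cG\vee\sigma(U)$ with $\cH_t\subset\cG_t\vee\sigma(\zeta)$. Since $\zeta'$ is independent of $\cH_t$, Lemma \ref{complement} gives a uniform $V$, independent of $\cH_t$, with
\[
\cH_t\vee\sigma(V)=\cG_t\vee\sigma(\zeta,\zeta').
\]

Let $X$ be the image of the path $(M_u)_{a\le u\le t}$ under an injective Borel map into $\RR$. For a real number $\lambda$ to be chosen, define
\[
\alpha'=\alpha+\lambda X\pmod 1,\qquad \cF_u=\cH_u\vee\sigma(V,\alpha'),\quad a\le u\le t.
\]
Given $\cH_t\vee\sigma(V)$, the variable $X$ is known and $\alpha$ is uniform, so $\alpha'$ is uniform. Hence $(V,\alpha')$ is independent of $\cH_t$, and $\cF$ is spanned on $[a,t]$ by Lemma \ref{basic}(iii). As $\alpha$ is recovered from $(\alpha',X)$, we have $\cF_t=\cA$. The same independence gives, for $c\in L^2(\cG_t)$,
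\begin{equation}\label{pad}
\EE[c\,e(\ell\alpha)|\cF_a]=e(\ell\alpha')\,\EE[c\,e(-\ell\lambda X)|\cH_a].
\end{equation}

Let $(c',X')$ be a conditionally independent copy of $(c,X)$ given $\cH_a$. The squared $L^2$ norm of \eqref{pad} equals
\[
\EE\big[c\,\overline{c'}\,e(-\ell\lambda(X-X'))\big].
\]
By (D), $X\ne X'$ almost surely. For $\ell\ne0$, dominated convergence shows that the average of this nonnegative quantity over $\lambda\in[0,r]$ tends to zero as $r\to\infty$. One $\lambda$ therefore makes it as small as we wish for all the finitely many pairs $(c_{i\ell},\ell)$. By \eqref{fourier}, we can arrange that $\|\EE[Z_i|\cF_a]\|_2<\delta$ for all $i$.

By Lemma \ref{basic}(i) and reverse martingale convergence, these strict inequalities persist with $\cF_s$ in place of $\cF_a$ when $s>a$ is close to $a$, and $\cF$ is spanned on $[s,t]$. Finally, $\alpha'$ is $\cF_s$-measurable and independent of $\cG_s$, so Lemma \ref{complement} provides $\eta'$.
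\end{proof}

\begin{proposition}\label{core}
Assume (D) and $\cG_{a+}=\cG_a$. Let $\xi$ be uniform and independent of $\cG_b$. There is a filtration $\cF\supset\cG$, spanned on $[a,b]$, with $\cF_a=\cG_a$ and $\cF_b=\cG_b\vee\sigma(\xi)$.
\end{proposition}
\begin{proof}
Put $t_0=b$ and $\cF_b=\cG_b\vee\sigma(\xi)$, and let $(Y_i)_{i\ge0}$ be dense in $L^2(\cF_b)$. Once $t_k$ and $\cF_{t_k}$ are defined, apply Lemma \ref{step} with $t=t_k$, $\cA=\cF_{t_k}$, $\delta=2^{-k}$ and the variables
\[
\EE[Y_i|\cF_{t_k}]-\EE[Y_i|\cG_{t_k}],\qquad 0\le i\le k.
\]
This defines $t_{k+1}$ and extends $\cF$ to $[t_{k+1},t_k]$. The $\sigma$-field $\cF_{t_{k+1}}$ has the form needed for the next step. We have $t_k\downarrow a$, and $\cF$ is spanned on each $[t_k,b]$ by Lemma \ref{basic}(ii).

Set $\cF_a=\cG_a$. Then $M$ is an $\cF$-martingale on $[a,b]$. For $k\ge i$,
\[
\big\|\EE[Y_i|\cF_{t_{k+1}}]-\EE[Y_i|\cG_a]\big\|_2
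\le2^{-k}+\big\|\EE[Y_i|\cG_{t_k}]-\EE[Y_i|\cG_a]\big\|_2,
\]
which tends to zero because $\cG_{a+}=\cG_a$. Each $Y_i-\EE[Y_i|\cF_{t_k}]$ lies in the closed space $\cL(\cF;a,b)$, and hence so does $Y_i-\EE[Y_i|\cF_a]$. The $Y_i$ are dense in $L^1(\cF_b)$, so $\cF$ is spanned.
\end{proof}

We now return to the market of Section 3.1.

\begin{theorem}\label{main}
Let $0=a_0<\dots<a_n=T$. Suppose that $S$ almost surely has infinite variation on $[a_j,t]$ whenever $j<n$ and $a_j<t\le T$. Let $Q$ be any equivalent local martingale measure, and adjoin independent uniform variables $\xi_1,\dots,\xi_n$, independent of $\cG_T$. Then there is a completion $\cF$ with pricing measure $Q$ such that
\[
\cF_{a_j}=\cG_{a_j}\vee\sigma(\xi_1,\dots,\xi_j),\qquad j=0,\dots,n.
\]
\end{theorem}
\begin{proof}
Take $M$ from \eqref{M}. On $[a_{j-1},a_j]$ consider the filtration $\cG\vee\sigma(\xi_1,\dots,\xi_{j-1})$. Enlargement by an independent variable preserves martingales and right-continuity, as one checks on products. Condition (D) holds by Lemma \ref{variation}. Apply Proposition \ref{core} with $\xi=\xi_j$.

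The resulting filtrations agree at the dates $a_j$. By Lemma \ref{basic}, they join into a right-continuous filtration $\cF$ that is spanned on $[0,T]$, with $\cF_0$ trivial. If $N$ is as in Theorem \ref{JY}, it annihilates $\cL(\cF;0,T)$, which contains $N-\EE N$. So $N$ is constant, and every local martingale is a constant plus an integral with respect to $M$. The discussion after \eqref{M} transfers this to $S$.
\end{proof}

\begin{remark}
With $n=1$, infinite variation is needed only near time zero. Every grid is allowed for stochastic volatility models with strictly increasing integrated variance, for jump diffusions with nonvanishing Brownian part, and for L\'evy models of infinite variation. In these markets each price $\EE^Qv$ of a bounded claim is the exact replication cost for some trader who has no arbitrage. At every grid date that trader knows only the public information and some independent noise. We make no claim that her hedges have moderate turnover.
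\end{remark}

\subsection{The efficient frontier}

Let $S$ be continuous. For a filtration $\cF$, an initial wealth $y_0$ and a target $z$, consider

\medskip
{\em Problem (MV)}: minimize $\Var^P(v)$ over $v\in y_0+\KK(\cF)$ subject to $\EE^Pv=z$.
\medskip

Let $\mathcal Q_2$ be the set of equivalent local martingale measures on $\cG_T$ with density in $L^2(P)$. If $P\in\mathcal Q_2$, only $z=y_0$ is feasible, both for $\cG$ and for a completion with pricing measure $P$. The remaining case is as follows.

\begin{theorem}\label{mv}
Let $S$ be continuous and satisfy the hypothesis of Theorem \ref{main}. Suppose that $\mathcal Q_2\ne\emptyset$ and $P\notin\mathcal Q_2$. In a completion with pricing measure $Q\in\mathcal Q_2$ and density $\rho=dQ/dP$, the solution of (MV) is
\begin{equation}\label{opt}
v=z-\frac{z-y_0}{\Var^P(\rho)}(\rho-1),\qquad \Var^P(v)=\frac{(z-y_0)^2}{\Var^P(\rho)}.
\end{equation}
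The minimal variance for $\cG$ is the maximum of these variances over $\mathcal Q_2$. There is a completion that has the same optimal terminal wealth as $\cG$ for all $y_0$ and $z$.
\end{theorem}
\begin{proof}
Let $\cF$ be the completion. Clearly $\rho\perp\KK(\cF)$ in $L^2(P)$. Conversely, let $N\perp\KK(\cF)$ and $Z_t=\EE^Q[N/\rho\,|\cF_t]$. If $S^\tau$ is bounded, then $\EE^Q[Z_\sigma S^\tau_\sigma]=Z_0S_0$ for every stopping time $\sigma$. So $ZS$ is a local martingale. As $Z-Z_0$ is an integral with respect to the continuous process $S$, we get $\langle Z,S\rangle=0$ and then $\langle Z\rangle=0$. Thus $N$ is a multiple of $\rho$, and $\KK(\cF)=\rho^\perp$.

The constraints of (MV) now read $\EE^Pv=z$ and $\mathrm{Cov}^P(\rho,v)=y_0-z$. The Cauchy--Schwarz inequality gives \eqref{opt}.

Since $\KK(\cG)\subset\KK(\cF)$, the minimal variance for $\cG$ is at least that in \eqref{opt}. Let $g$ be the projection of $1$ onto $\KK(\cG)$. The element of least norm in Theorem \ref{DS} is $\rho^*=(1-g)/\|1-g\|_{L^2(P)}^2$, and it defines $Q^*\in\mathcal Q_2$. Theorem \ref{main} gives a completion with pricing measure $Q^*$. For $\rho=\rho^*$ in \eqref{opt}, the gain $v-y_0$ lies in $\RR+\KK(\cG)$ and has $Q^*$-mean zero. So it lies in $\KK(\cG)$, and $v$ is also optimal for $\cG$.
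\end{proof}

Information that makes every claim replicable can therefore be worth nothing to a mean-variance investor.

\section{Which markets admit a completion}

\subsection{Continuous prices}

\begin{theorem}\label{cont}
In the setting of Section 3.1, let $S$ be continuous and $\tau=\inf\{t:S_t\ne S_0\}\wedge T$. A completion with pricing measure $Q$ exists if and only if $\cG_\tau$ is trivial.
\end{theorem}
\begin{proof}
In a completion every martingale is constant on $[0,\tau]$, so $\cF_\tau\supset\cG_\tau$ is trivial.

Conversely, if $\cG_\tau$ is trivial, then $\tau$ equals a constant $a$. If $a=T$, take $\cF=\cG$. Otherwise the continuous local martingale $S$ is nonconstant, and hence of infinite variation, on each $[a,t]$ with $t>a$. Apply Theorem \ref{main} on $[a,T]$, and use the trivial $\sigma$-field before $a$.
\end{proof}

\subsection{L\'evy prices}

Let $S$ be a real-valued L\'evy martingale under $Q$, with its natural filtration $\cG$ and L\'evy measure $\Pi$. If its jumps exceed $-1$, it may be read as the return process of a positive stock, which has the same completions. The case of infinite variation is covered by Theorem \ref{main}. Otherwise
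\[
S_t=ct+\sum_{s\le t}\Delta S_s,\qquad \int|x|\,\Pi(dx)<\infty,\qquad c=-\int x\,\Pi(dx).
\]
Define
\[
A_\pm(r)=c^\pm+\int_{0<\pm x\le r}|x|\,\Pi(dx),\qquad
I=\int_0^\infty\min\{A_+(r),A_-(r)\}\,\frac{dr}{r^2}.
\]
Thus $A_+(r)$ and $A_-(r)$ are the rates of upward and downward variation due to moves of size at most $r$, and $A_+(\infty)=A_-(\infty)$.

\begin{theorem}\label{levy}
A real-valued L\'evy martingale of finite variation has a completion with pricing measure $Q$ if and only if $I=\infty$ or $\Pi$ is carried by at most one point.
\end{theorem}
\begin{proof}
If $\Pi$ is carried by at most one point, $S$ is zero or a multiple of a compensated Poisson process, and $\cG$ is already a completion. Changing the sign of $S$ if necessary, we assume $c\le0$. Note that $\int_0^\infty A_+(r)r^{-2}dr=\Pi(0,\infty)$ and $A_+(0+)=0$. Consequently,
\begin{equation}\label{cneg}
\text{if }c<0,\text{ then }I=\infty\iff\Pi(0,\infty)=\infty.
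\end{equation}

\emph{Sufficiency.} Let $I=\infty$. By Proposition \ref{core} and Theorem \ref{JY}, it suffices to verify (D) for $M=S$ on $[0,T]$. For $0<m<A_+(\infty)$ put
\[
x(m)=\inf\{r\ge0:A_+(r)\ge m\},\qquad y(m)=\inf\{r\ge0:A_-(r)\ge m\}.
\]
Then $x>0$, while $y(m)=0$ exactly for $m\le|c|$. Fubini's theorem gives $I=\int dm/\max(x,y)$.

The jumps of $S$ on $[0,t]$ can be generated by two independent Poisson families of points $(s,m)$. The first has intensity $x^{-1}ds\,dm$ on $\{m\le|c|\}$, and each point produces the jump $x(m)$. The second has intensity $(x^{-1}+y^{-1})ds\,dm$ on $\{m>|c|\}$. Each of its points independently produces $x(m)$ with probability $y/(x+y)$, and $-y(m)$ otherwise. Let $R$ be the second family without these outcomes. Given $R$, the process $S$ has independent centered increments, so $R$ is neutral.

Let $U$ be neutral with $\sigma(R)\subset\sigma(U)$, and let $S'$ be a conditionally independent copy of $S$ given $U$. Then $S$ is a martingale for $\cG\vee\sigma(U,S')$, in which every $\sigma(U,S')$-measurable time in $(0,t]$ is predictable. We must show that $S\ne S'$ almost surely.

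If $c<0$, the first family is infinite by \eqref{cneg}. Let $\sigma$ be the time of the largest jump of $S'$ outside the times in $R$, the earliest in case of a tie. Then $\Delta S_\sigma\ge0$ and $\EE\Delta S_\sigma=0$. Hence $\Delta S_\sigma=0\ne\Delta S'_\sigma$.

If $c=0$, the martingale property forces the two outcomes at each time in $R$ to keep their original conditional probabilities. The smaller of these is $q=\min(x,y)/(x+y)$. Condition successively on the finitely many points with $m>\delta$, in chronological order, and let $\delta\downarrow0$. This gives $Q(S=S'|U,S')\le\prod_R(1-q)$. The product vanishes almost surely, since $\int q\,(x^{-1}+y^{-1})\,dm=I=\infty$.

\emph{Necessity.} Let $\cF$ be a completion and $I<\infty$. Let $D$ be the set of times at which the $\cF$-compensator of the jump measure of $S$ has an atom. It is a countable union of graphs of predictable times \cite[Section II.1]{JS}.

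At such a time $\sigma$, representation of the martingale with the single jump
\[
\sqrt{1+(\Delta S_\sigma)^2}-\EE\big[\sqrt{1+(\Delta S_\sigma)^2}\,\big|\,\cF_{\sigma-}\big]
\]
shows that this jump is an $\cF_{\sigma-}$-measurable multiple of $\Delta S_\sigma$. A strictly convex function meets a line at most twice. So, given $\cF_{\sigma-}$, the centered variable $\Delta S_\sigma$ takes two values $x>0$ and $-y<0$. Let $\psi_\sigma$ be the value of larger modulus, the positive one in case of a tie. With $w=xy/(x+y)$, its conditional probability is
\[
q=\frac{w}{\max(x,y)}=\int_0^\infty w\,\mathbf 1_{\{x\le r,\ y\le r\}}\frac{dr}{r^2}.
\]
Since $w$ is the conditional mean of both $(\Delta S_\sigma)^+$ and $(\Delta S_\sigma)^-$, we have $\EE\sum_Dw\mathbf 1_{\{x\le r\}}\le TA_+(r)$ and $\EE\sum_Dw\mathbf 1_{\{y\le r\}}\le TA_-(r)$. Hence $\EE\sum_Dq\le TI<\infty$.

Off $D$, represent the compensated sum of $\Delta S\arctan\Delta S$ as $\int\varphi\,dS$. Comparing jumps gives $\arctan\Delta S=\varphi$ at every jump off $D$. So $\psi$ extends to a nonvanishing predictable process with $\Delta S=\psi$ at those jumps. Let $\Lambda$ be the compensator of their counting measure. Since $\int\mathbf 1_{D^c}dS$ is a martingale,
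\begin{equation}\label{balance}
c\,ds+\psi_s\,\Lambda(ds)=0.
\end{equation}
Thus jumps off $D$ are positive and occur only if $c<0$. Their expected number is finite by \eqref{cneg}.

Call a time \emph{exceptional} if $\Delta S=\psi$ there. The exceptional times have the integrable compensator $\Gamma=\Lambda+\sum_{s\in D}q_s\delta_s$. By \eqref{balance}, a predictable $\Gamma$-null set carries no variation of $S$. Moreover $\int_0^T|\psi|^{-1}|dS|<\infty$, because $|\Delta S/\psi|\le2q$ at nonexceptional times of $D$. Let $\tau>0$ be the first exceptional time, or $\infty$ if there is none. Choose $t\in(0,T]$ with $Q(\tau>t)>0$.

Fix $s\le t$. Let $Y$ be bounded, $\cF_s$-measurable, centered, and zero on $\{\tau\le s\}$. Write $Z_u=\EE[Y|\cF_u]=\int_0^u\varphi\,dS$. On $\{\tau\le s\}$ we have $Z_\tau=0$, that is, $\varphi_\tau\psi_\tau=-Z_{\tau-}$. The predictable set
\[
\{u\in(0,\tau\wedge s]:\varphi_u\psi_u\ne-Z_{u-}\}
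\]
therefore contains no exceptional time, and so is $\Gamma$-null. It follows that $dZ=-Z_-\psi^{-1}dS$ on $[0,\tau\wedge s]$. This is a linear Stieltjes equation with $Z_0=0$, so $Y=0$. We have shown that $\{\tau>s\}$ is an atom of $\cF_s$ for every $s\le t$.

On this atom $S$ follows a fixed path up to time $s$. That path has no jumps, since a L\'evy process has no fixed jump times. Hence $\Pi$ is finite, and up to time $t$ the time $\tau$ coincides with the first jump time of $S$. By the monotone class theorem, the atom property also makes every predictable process deterministic on $(0,\tau\wedge t]$. So on $\{\tau\le t\}$ the first jump $\psi_\tau$ is a function of its time. The size and time of the first jump are independent, and therefore $\Pi$ is carried by at most one point.
\end{proof}

For the variance gamma model, $A_\pm(r)$ are bounded below by a multiple of $r$ near zero, so a completion exists. A compensated compound Poisson process with two jump sizes has none. Neither does a gamma process minus an independent Poisson process of equal mean, although it jumps infinitely often. We do not classify finite-variation markets beyond the real-valued L\'evy case.

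\section{An explicit scheme based on drift uncertainty}

In this section we work under $P$. For Brownian factor models we obtain a completing filtration that is itself Brownian and needs no extra randomization. Unlike Theorem \ref{main}, the scheme does not prescribe the pricing measure.

\subsection{The scheme and its analysis}

The building block is the filter for an unknown constant drift, as in \cite{XXZ}, but with a uniform prior. Fix $\eps,l>0$. Let $\alpha$ be uniform, let $w$ be an independent Brownian motion on $[0,l]$, and observe $o_t=w_t+\eps\alpha t$. When $o_t=y$, the posterior density of $\alpha$ is
\[
p(t,y,x)=\frac{\exp(\eps xy-\eps^2x^2t/2)}{\int_0^1\exp(\eps uy-\eps^2u^2t/2)\,du},\qquad 0\le x\le1.
\]
Let $m(t,y)$ be its mean and $\Phi(y,x)=\int_0^xp(l,y,u)\,du$. Define
\begin{equation}\label{block}
n_t=o_t-\eps\int_0^tm(s,o_s)\,ds,\qquad
\alpha'=\Phi(o_l,\alpha)-\frac{o_l}{\eps l}\pmod1 .
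\end{equation}

\begin{lemma}\label{blocklemma}
The map $(\alpha,w)\mapsto(\alpha',n)$ is a Borel bijection that preserves the product of the uniform law and Wiener measure. Moreover $\alpha'=\Psi(\alpha)$, where $\Psi$ is a map of the circle that depends on $w$ only through $w_l$ and has Lipschitz constant at most
\begin{equation}\label{lip}
\exp(\eps|w_l|+2\eps^2l)-1+\eps^2l.
\end{equation}
\end{lemma}
\begin{proof}
The innovation $n$ is a Brownian motion \cite[Chapter 8]{Kal}. Given the path $o$, the variable $\Phi(o_l,\alpha)$ is uniform, and so is $\alpha'$. Hence $\alpha'$ is uniform and independent of $n$.

Since $\partial_ym$ is $\eps$ times the posterior variance, $m$ is Lipschitz in $y$. The first equation in \eqref{block} thus determines $o$ uniquely from any continuous path $n$. The second then determines $\alpha$, because $\Phi(y,\cdot)$ is a bijection of $[0,1)$. Finally $w_t=o_t-\eps\alpha t$. So the map is bijective.

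As $o_l/(\eps l)=\alpha+w_l/(\eps l)$, we have
\[
\Psi(x)=g(x)-\frac{w_l}{\eps l}\pmod 1,\qquad g(x)=\Phi(w_l+\eps lx,x)-x.
\]
Here $g(0)=g(1)=0$, so $g$ is a continuous function on the circle. With $y=w_l+\eps lx$,
\[
g'(x)=p(l,y,x)-1+\eps l\,\partial_y\Phi(y,x).
\]
The exponent defining $p(l,y,\cdot)$ oscillates on $[0,1]$ by at most $\omega=\eps|w_l|+2\eps^2l$, so $|p-1|\le \exp(\omega)-1$. Also $\partial_y\Phi$ is $\eps$ times the posterior covariance of $\alpha$ and $\mathbf 1_{\{\alpha\le x\}}$, so $|\partial_y\Phi|\le\eps$. This proves \eqref{lip}.
\end{proof}

Thus the map is a bijection in $\alpha$ when $n$ is fixed, but on a short interval it is a contraction in $\alpha$ when $w$ is fixed. We iterate it backward in time.

\begin{lemma}\label{absorb}
Let $\nu$ be a real Brownian motion on $[0,h]$, let $\xi$ be an independent uniform variable, and let $\eps>0$. There are a Brownian motion $W$ with $\sigma(W)=\sigma(\nu,\xi)$ and an $\cF^W$-progressive process $\theta$, $|\theta|\le\eps$, such that $\nu_t=W_t+\int_0^t\theta_s\,ds$.
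\end{lemma}
\begin{proof}
Let $t_k=2^{-k}h$, and let $n^k$ be the increment path of $\nu$ on $[t_{k+1},t_k]$. Starting with $\alpha_0=\xi$, let $(\alpha_{k+1},w^k)$ be the preimage of $(\alpha_k,n^k)$ under the bijection of Lemma \ref{blocklemma}, with $l=t_k-t_{k+1}$. By induction,
\[
\alpha_{k+1},\ w^0,\dots,w^k,\ n^{k+1},n^{k+2},\dots
\]
are independent, the first being uniform and the others Brownian. For $0<s\le t_k-t_{k+1}$ put
\begin{equation}\label{theta}
\theta_{t_{k+1}+s}=\eps\big(\alpha_{k+1}-m(s,w^k_s+\eps\alpha_{k+1}s)\big),
\end{equation}
and let $\theta_0=0$. Then $|\theta|\le\eps$. The process $W_t=\nu_t-\int_0^t\theta_s\,ds$ is continuous, starts at zero, and has the independent Brownian increment paths $w^k$. So it is a Brownian motion.

We have $\alpha_k=\Psi_k(\alpha_{k+1})$, where $\Psi_k$ is determined by $W_{t_k}-W_{t_{k+1}}$. By \eqref{lip} and continuity of $W$, the Lipschitz constants of the $\Psi_k$ tend to zero almost surely. The circle has finite diameter, so
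\[
\alpha_k=\lim_{j\to\infty}\Psi_k\circ\Psi_{k+1}\circ\dots\circ\Psi_j(0).
\]
Hence $\alpha_k$ is $\cF^W_{t_k}$-measurable. By \eqref{theta}, $\theta$ is $\cF^W$-progressive. It follows that $\nu$ is $\cF^W$-adapted and that $\xi=\alpha_0$ is $\sigma(W)$-measurable. Conversely, $W$ was constructed from $(\nu,\xi)$.
\end{proof}

\begin{theorem}\label{brown}
Let $\nu$ and $B$ be independent Brownian motions of dimensions $d\ge1$ and $k\ge1$, generating the filtration $\cG$. Let $0=a_0<\dots<a_n=T$ and $\eps>0$. On the same probability space there are a $d$-dimensional Brownian motion $W$ and an $\cF^W$-progressive process $\theta$, $|\theta|\le\eps$, such that
\[
\nu_t=W_t+\int_0^t\theta_s\,ds,\qquad \cG_t\subset\cF^W_t\ \text{ for all }t,\qquad \cG_{a_j}=\cF^W_{a_j}\ \text{ for all }j.
\]
\end{theorem}
\begin{proof}
We may leave $\nu^2,\dots,\nu^d$ unchanged and treat the independent increments on the grid intervals separately. So assume $d=1$ and $n=1$.

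Let $J_j=[2^{-j-1}T,2^{-j}T]$, $j\ge0$, and encode the increment path of $B$ on $J_j$ by a uniform variable $\xi_j$ generating the same $\sigma$-field. On $J_{j+1}$, apply Lemma \ref{absorb} to the increment path of $\nu$ and to $\xi_j$. On $J_0$ put $\theta=0$. Different intervals use independent inputs, so $W=\nu-\int\theta\,ds$ is a Brownian motion, and $\theta$ is $\cF^W$-progressive.

Each $\xi_j$ is known from $W$ at the right endpoint of $J_{j+1}$, which is the left endpoint of $J_j$. Hence $B$, as well as $\nu$, is $\cF^W$-adapted. Since $W$ is a function of $(\nu,B)$, the terminal $\sigma$-fields agree.
\end{proof}

\subsection{Application to the Xiong--Zhou model}

Consider stocks and an interest rate $r$ with
\[
dS_t=\mathrm{diag}(S_t)(\mu_t\,dt+\sigma_t\,d\nu_t),
\]
where $r,\mu,\sigma$ are progressive for the filtration of $(\nu,B)$. Suppose that $r$, $\mu$, $\sigma$ and $\sigma^{-1}$ are bounded. By Theorem \ref{brown}, the same process satisfies
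\[
dS_t=\mathrm{diag}(S_t)\big((\mu_t+\sigma_t\theta_t)\,dt+\sigma_t\,dW_t\big),
\]
with all coefficients $\cF^W$-progressive. This market has $d$ stocks, $d$ Brownian motions and a bounded market price of risk. It is complete by Girsanov's theorem and Brownian martingale representation. Every such factor model is therefore exactly the partial-information version of a standard complete model.

For a concrete case take $d=k=1$, $r=\mu=0$ and $\sigma_t=2+\tanh B_t$. Then
\[
dS_t=S_t(\sigma_t\theta_t\,dt+\sigma_t\,dW_t),\qquad 1<\sigma_t<3,\qquad|\sigma_t\theta_t|\le3\eps.
\]
The quadratic variation of $\log S$ reveals $B$, and then $S$ reveals $\nu$. So the price filtration is $\cG$. Since $\nu$ is a $\cG$-Brownian motion, the filtered drift is zero, the innovation is $\nu$, and the deflator is identically one.

The attainable claims in the sense of \cite{XXZ} are thus the variables $c+\int_0^T\varphi_t\,d\nu_t$, with $\varphi$ square-integrable and $\cG$-progressive. They form a closed subspace of $L^2(\cG_T)$, and $B_T$ is orthogonal to it. The market is incomplete under partial information. An investor who could also observe the drift would recover $W$ and face a complete market, so the incompleteness is due entirely to a hidden drift of size at most $3\eps$.

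\end{document}
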